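# Approximate Thompson Sampling Is Nearly Bayes-Optimal for Independent Gaussian Arms

Claude

*Autonomous unpublished manuscript*

## Abstract

Regret analyses of ensemble sampling and other approximations to Thompson sampling aim to recover a regret *bound* known for Thompson sampling. This paper compares such algorithms with the Bayes-optimal policy itself. Consider $K$ independent Gaussian arms with arbitrary prior means, prior variances and noise variances, and any horizon $T$. Up to a negligible term, we show that the Bayesian regret of any algorithm is at most $O(\log KT)$ times the sum of the optimal Bayesian regret and the algorithm's cumulative gap-weighted squared Hellinger error. In particular, Thompson sampling is $O(\log KT)$-competitive in regret, and this factor is tight. A similar bound holds for Beta–Bernoulli arms. Independence cannot be dropped: in a linear-Gaussian bandit with four actions, changing a single action raises the regret of Thompson sampling from $O(T^{1/6})$ to $T^{1/2-o(1)}$.

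## 1 Introduction

Ensemble sampling (ES) is two steps removed from the policy that a Bayesian agent would like to run. The optimal policy solves an intractable dynamic program, so it is replaced by Thompson sampling (TS). Posterior sampling may be intractable too, so TS is replaced by ES. It is natural to ask how much these two steps cost on the problem at hand.

Lu and Van Roy (2017) tried to bound the regret of ES by the actual regret of TS plus an approximation error. Qin, Wen, Lu and Van Roy (2022) identified a gap in that argument: TS actions evaluated on the histories of another algorithm need not incur the regret that TS incurs on its own histories. They avoided the comparison by proving that, in a $d$-dimensional linear-Gaussian bandit, every algorithm satisfies

$$
\mathrm{Regret}(T)\le \iota\sqrt{dT\,\mathbb H(A_*)}+\eta\sum_{t=0}^{T-1}\sqrt{\mathbb E\big[\mathbf d_{\rm H}^2(\bar p_t\|p_t)\big]}. \tag{1}
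$$

Here $\bar p_t$ is the algorithm's action distribution, $p_t$ is the posterior of the optimal action $A_*$, $\mathbb H$ is entropy, $\mathbf d_{\rm H}$ is Hellinger distance, and $\iota,\eta$ are scale parameters. The first term can exceed the regret of TS by an arbitrarily large factor. So (1) does not say whether an accurate approximation performs nearly as well as TS, or whether either performs nearly as well as possible.

For independent Gaussian arms we answer both questions. At the price of a logarithmic factor, the first term of (1) can be replaced by the regret of the Bayes-optimal policy (Theorem 1). To our knowledge this is new even for exact TS. For general linear-Gaussian bandits, the first term cannot even be replaced by the regret of TS (Proposition 2).

Theorem 1 follows from a general bound for log-concave posteriors (Theorem 2). The information-theoretic method charges regret to a decrease in entropy. We charge it to a decrease in the optimal remaining regret. The main step bounds this decrease from below using only the posterior marginals of the mean rewards, whatever the horizon and the likelihood.

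Section 2 discusses related work and Section 3 describes the model. Section 4 states the main results. Section 5 introduces notation, Section 6 proves the general bound, and Section 7 specializes it. The lower bounds are proved in the appendices.

## 2 Related work

TS was introduced by Thompson (1933), and the first term of (1) is due to Russo and Van Roy (2016). For a fixed regular prior, Lai (1987) showed that the optimal Bayesian regret grows as $\log^2T$. Atsidakou et al. (2023) give finite-time bounds of this order. These results do not give a ratio to the optimum that is uniform over priors and horizons.

The closest work concerns *mistakes*, that is, the number of suboptimal pulls. Guha and Munagala (2014) studied the competitive ratio of TS for this objective and obtained the ratio 2 in special cases. Sellke and Valiant (2026) prove that TS is 2-competitive for mistakes with independent arms. A mistake counts the same whatever its gap, so this does not control regret. Indeed, Proposition 1 shows that no constant ratio holds for regret.

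Analyses of ES since Qin et al. (2022) have reduced the ensemble size needed for worst-case $\sqrt T$ regret (Janz et al., 2024, 2026; Lee and Oh, 2024; Hwang and Oh, 2026). Phan et al. (2019) show that a constant inference error can cause linear regret. None of these works compares an approximation with the optimal policy for the given prior.

Several of our ingredients are familiar. Lemma 1 is a performance-difference identity (Kakade and Langford, 2002). Lemma 2 is an interchange argument of a kind that is classical for Bayesian bandits. The idea of measuring TS directly against the optimal policy belongs to the work on mistakes cited above. We also use the fact that the decision to inspect a variable is independent of its value, as in decision-tree inequalities (O'Donnell et al., 2005). The new step is the inequality for rewards in Lemmas 3 and 4.

## 3 Preliminaries

### 3.1 Bandits with independent arms

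There are $K\ge2$ arms with independent, integrable mean rewards $\theta_1,\dots,\theta_K$. Each arm $a$ has a stack of rewards that are i.i.d. with mean $\theta_a$ given $\theta_a$. The pairs consisting of a mean and its stack are independent across arms. At timestep $t=0,1,\dots$, the agent pulls an arm $A_t$ and observes the next reward in its stack. The history $H_t$ lists the earlier actions and rewards. The agent may use private randomness. Given $H_t$, the arms remain independent, and $A_t$ is independent of the means and the unobserved rewards.

We treat two models.

- **Gaussian:** $\theta_a\sim N(\mu_a,s_a^2)$ and rewards are $N(\theta_a,\sigma_a^2)$, for arbitrary $\mu_a\in\mathbb R$ and $s_a,\sigma_a>0$. Let $s=\max_a s_a$.
- **Beta–Bernoulli:** $\theta_a\sim\mathrm{Beta}(\alpha_a,\beta_a)$ and rewards are Bernoulli, for arbitrary $\alpha_a,\beta_a\ge1$.

Let $A_*$ be the arm with the largest mean, which is almost surely unique, and let $\theta_*=\theta_{A_*}$. The Bayesian regret is

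$$
\mathrm{Regret}(T)=\sum_{t=0}^{T-1}\mathbb E[\theta_*-\theta_{A_t}].
$$

We write $\mathrm{Regret}^*(T)$ for its minimum over all policies, which may depend on the prior, the likelihood and $T$. Throughout, $C$ denotes a universal constant whose value may change between occurrences.

### 3.2 Thompson sampling and its approximations

A subscript $t$ on $\mathbb P$ or $\mathbb E$ denotes conditioning on $H_t$. Define

$$
p_t(a)=\mathbb P_t(A_*=a),\qquad \bar p_t(a)=\mathbb P_t(A_t=a),\qquad \Delta_t(a)=\mathbb E_t[\theta_*-\theta_a].
$$

TS is the algorithm with $\bar p_t=p_t$. For any algorithm, let

$$
e_t(a)=\Big(\sqrt{\bar p_t(a)}-\sqrt{p_t(a)}\Big)^2,\qquad 
\mathrm{Err}(T)=\sum_{t=0}^{T-1}\mathbb E\sum_a e_t(a)\Delta_t(a).
$$

Since $\sum_a e_t(a)=\mathbf d_{\rm H}^2(\bar p_t\|p_t)$, the quantity $\mathrm{Err}(T)$ is a cumulative squared Hellinger distance weighted by gaps.

In the Gaussian model, ES draws $M$ models from the prior. At each timestep it acts greedily with respect to a uniformly chosen model. Each model is then updated by the posterior-mean recursion, with an independent copy of the reward noise added to the observed reward.

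## 4 A regret bound relative to the optimal policy

**Theorem 1.** *The following hold for every algorithm and every $T\ge1$.*

*(a) In the Gaussian model, for every $\delta\in(0,1/2]$,*

$$
\mathrm{Regret}(T)\le C\log\frac{KT}{\delta}\,\Big(\mathrm{Regret}^*(T)+\mathrm{Err}(T)\Big)+\delta s .
$$

*(b) In the Beta–Bernoulli model, with $\ell=\log(2KT)$,*

$$
\mathrm{Regret}(T)\le C\ell\,\Big(\mathrm{Regret}^*(T)+\sum_{t=0}^{T-1}\mathbb E\big[\mathbf d_{\rm H}^2(\bar p_t\|p_t)\big]+K\log(2\ell)\Big).
$$

For TS the error terms vanish. Taking $\delta=1/(KT)$ in (a) gives

$$
\mathrm{Regret}^{\rm TS}(T)\le C\log(KT)\,\mathrm{Regret}^*(T)+\frac{s}{KT}.
$$

The constant does not depend on any parameter of the problem. We have not tried to optimize it.

**Corollary 1.** *In the Gaussian model with a common noise variance, ES with $M$ models satisfies*

$$
\mathrm{Regret}(T)\le C\log(KT)\Big(\mathrm{Regret}^*(T)+\frac{\rho KT\log(6TM)}{M}\Big)+\frac{s}{KT},
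$$

*where $\rho=\max_a\mu_a-\min_a\mu_a+2s\sqrt{2\log(KM)}$.*

The logarithm in (a) is necessary, and so is an additive term of order $K$ in (b).

**Proposition 1.** *(i) Whenever $KT$ is large enough, there is a Gaussian instance with $s=1$ on which $\mathrm{Regret}^{\rm TS}(T)\ge\sqrt T/3$ and $\mathrm{Regret}^*(T)\le C\sqrt T/\log(KT)$.*

*(ii) With $K=2T$ Bernoulli arms and uniform priors, $\mathrm{Regret}^{\rm TS}(T)\ge K/36$ and $\mathrm{Regret}^*(T)\le C\sqrt K$.*

**Comparison with the regret bound in Qin et al. (2022).** With a common noise variance, our Gaussian model is their linear bandit with standard basis actions and a diagonal prior covariance. Applying (1) to TS shows that $\mathrm{Regret}^*(T)$ is at most the first term of (1). For a fixed prior it is only polylogarithmic in $T$. Our error term is also quadratic in the Hellinger distance, whereas theirs is linear. On the other hand, (1) allows correlated actions. The next result shows that Theorem 1 cannot be extended to them, even with TS as the benchmark.

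**Proposition 2.** *For every large $T$ there is a linear-Gaussian bandit with $d=2$, four actions and unit noise variance on which $\mathrm{Regret}^{\rm TS}(T)\le CT^{1/6}$, and on which an algorithm that follows TS at every timestep except the first has*

$$
\mathrm{Err}(T)\le CT^{1/6}\qquad\text{and}\qquad \mathrm{Regret}(T)\ge \frac{\sqrt T}{C\log^{3/2}T}.
$$

**Comparison with the argument in Lu and Van Roy (2017).** Since $\mathrm{Regret}^*\le\mathrm{Regret}^{\rm TS}$, Theorem 1 supplies a Bayesian comparison with the actual regret of TS for independent arms, up to a logarithm. By Proposition 2, closeness of action distributions alone cannot justify such a comparison in general linear bandits.

## 5 Tail measures

For a random variable $Z$ with a density, mean $m$ and distribution function $F$, let $S=1-F$ and

$$
G(y)=\mathbb E(Z-y)_+=\int_y^\infty S,\qquad D(y)=\mathbb E(y-Z)_+=\int_{-\infty}^yF,
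$$

$$
u(y)=\min\{G(y),D(y)\},\qquad \kappa(y)=\mathbb E\big[(Z-m)\mathbf 1\{Z>y\}\big]\ge 0.
$$

Consider a single choice between $Z$ and a known reward $y$. Then $u(y)$ is the regret of the better decision, and $\kappa(y)$ is the regret of TS.

If the density is log-concave, then so are $F$ and $S$, by Prékopa's theorem. We use two elementary consequences.

**Fact 1.** *Suppose that $Z$ has a log-concave density. If $S(y)\le1/2$, then $G(y)\le6S(y)D(y)$. Moreover, $u(y)\le6F(y)G(y)$ for every $y$.*

*Proof.* For the first claim we may assume $S(y)>0$. By concavity of $\log S$, there is $h>0$ such that $S(x)\le S(y)e^{-h(x-y)}$ for all $x$. Hence $G(y)\le S(y)/h$, and

$$
D(y)\ge\int_0^{(\log 2)/h}\big(1-\tfrac12e^{hx}\big)dx=\frac{\log2-1/2}{h}\ge\frac1{6h}.
$$

For the second claim, if $F(y)\ge1/2$ then $u\le G\le2FG$. Otherwise, the first claim applied to $-Z$ gives $u\le D\le6FG$. ∎

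**Fact 2.** *If $F$ is an absolutely continuous log-concave distribution function and $F(x_0)>0$, then*

$$
\int_{-\infty}^{x_0}F(x)\log\frac{F(x_0)}{F(x)}\,dx\le\int_{-\infty}^{x_0}F(x)\,dx .
$$

*Proof.* Where $F(x)>0$, concavity gives $\log(F(x_0)/F(x))\le(x_0-x)F'(x)/F(x)$ almost everywhere. By Fubini's theorem, $\int_{-\infty}^{x_0}(x_0-x)F'(x)\,dx=\int_{-\infty}^{x_0}F$. ∎

When a timestep $t$ is fixed, $F_a,S_a,G_a,D_a,u_a,\kappa_a$ refer to the posterior of $\theta_a$. We also write

$$
Y_a=\max_{b\ne a}\theta_b,\qquad F_{-a}=\prod_{b\ne a}F_b,\qquad F_*=\prod_bF_b .
$$

Thus $F_{-a}$ and $F_*$ are the posterior distribution functions of $Y_a$ and $\theta_*$. Because $\theta_a$ and $Y_a$ are independent given $H_t$, the regret of one TS step is

$$
\sum_ap_t(a)\Delta_t(a)=\sum_a\mathbb E_t\big[(\theta_a-\mathbb E_t\theta_a)\mathbf 1\{A_*=a\}\big]=\sum_a\mathbb E_t[\kappa_a(Y_a)]. \tag{2}
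$$

## 6 A general regret bound

For $L\ge1$, define

$$
B_t(L)=\sum_a\mathbb E_t\Big[\big(\kappa_a(Y_a)-L\,u_a(Y_a)\big)_+\Big].
$$

This measures the extent to which TS fails to be $L$-competitive in a single choice between one arm and a known alternative. The next theorem reduces the whole sequential problem to such choices.

**Theorem 2.** *Suppose that the arms are independent and that every posterior of every $\theta_a$ has a log-concave density. For every algorithm and every $L\ge1$,*

$$
\mathrm{Regret}(T)\le3000L\,\big(\mathrm{Regret}^*(T)+\mathrm{Err}(T)\big)+2\sum_{t=0}^{T-1}\mathbb E[B_t(L)].
$$

### 6.1 Proof of Theorem 2

Let $V_n(H)$ be the smallest expected regret over $n$ further timesteps given history $H$. By backward induction, it is attained by a deterministic policy. Define the *progress* made by pulling arm $a$ as

$$
c_t(a)=V_{T-t}(H_t)-\mathbb E_t\big[V_{T-t-1}(H_t,a,R)\big],
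$$

where $R$ is the next reward in the stack of $a$.

**Lemma 1.** *We have $c_t(a)\le\Delta_t(a)$. Moreover, under every algorithm,*

$$
\mathrm{Regret}^*(T)=\sum_{t=0}^{T-1}\mathbb E\sum_a\bar p_t(a)c_t(a).
$$

*Proof.* The inequality says that pulling $a$ and then acting optimally is no better than acting optimally throughout. The $t$-th term of the sum is $\mathbb E V_{T-t}(H_t)-\mathbb E V_{T-t-1}(H_{t+1})$, so the sum telescopes to $V_T(H_0)$. ∎

In Lemmas 2–4 we fix $t<T$ and $H_t$. All probabilities and expectations are conditional on $H_t$, and we drop the subscript $t$.

Let $\pi$ be an optimal deterministic policy for the remaining $n=T-t$ timesteps. Run it hypothetically on the remaining stacks. Let $O$ be the nonempty set of arms that it pulls, and let $\theta_O=\max_{a\in O}\theta_a$. To determine whether $a\in O$, it suffices to run $\pi$ until it first requests $a$ or terminates. This uses only the other stacks. Therefore

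$$
\theta_a\ \text{ is independent of the pair }\ \big(\mathbf 1\{a\in O\},\,Y_a\big). \tag{3}
$$

**Lemma 2.** *For every arm $a$,*

$$
c(a)\ge\mathbb E\big[\mathbf 1\{a\in O\}(\theta_*-\theta_a)+\mathbf 1\{a\notin O\}(\theta_*-\theta_O)\big]\ge0 .
$$

*Proof.* Given the extra observation $R$ of arm $a$, define a policy for $n-1$ timesteps as follows. It simulates $\pi$ from $H_t$. It answers the first request for $a$ with $R$, without spending a timestep, and answers every other request with a real pull. It stops after $n-1$ real pulls.

If $a\in O$, its pulls are those of $\pi$ with one pull of $a$ removed. If $a\notin O$, they are those of $\pi$ with the last pull removed, and that pull has regret at least $\theta_*-\theta_O$. The expected regret of this policy is at least $\mathbb E V_{n-1}(H_t,a,R)$, while that of $\pi$ is $V_n(H_t)$. Subtracting proves the claim. ∎

Let $P=\sum_ap(a)c(a)$ be the expected progress of a TS step. We next remove the unknown set $O$ from the bound. Define

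$$
\omega_a=\mathbb E\min\big\{G_a(Y_a),\,p(a)D_a(Y_a)\big\},\qquad N_x=\sum_a\mathbf 1\{\theta_a>x\}.
$$

**Lemma 3.** *We have*

$$
\sum_a\omega_a\le2P\qquad\text{and}\qquad\int_{\mathbb R} F_*(x)\,\mathbb P(N_x\ge2)\,dx\le2P .
$$

*Proof.* By Lemma 2, each of the quantities

$$
P_1=\mathbb E[\theta_*-\theta_O],\qquad P_2=\sum_ap(a)\,\mathbb E\big[\mathbf 1\{a\in O\}(Y_a-\theta_a)_+\big]
$$

is at most $P$. For $P_1$ we use $\theta_a\le\theta_O$ when $a\in O$. For $P_2$ we use $\theta_*-\theta_a=(Y_a-\theta_a)_+$.

At most one arm has $\theta_a>Y_a$. If that arm is not in $O$, then $\theta_O\le Y_a$. Hence $\theta_*-\theta_O\ge\sum_{a\notin O}(\theta_a-Y_a)_+$. By (3),

$$
P_1+P_2\ge\sum_a\mathbb E\big[\mathbf 1\{a\notin O\}G_a(Y_a)+\mathbf 1\{a\in O\}\,p(a)D_a(Y_a)\big]\ge\sum_a\omega_a .
$$

For the second inequality, note that for every $x$,

$$
p(a)\ge\mathbb P(Y_a\le x<\theta_a)=S_a(x)F_{-a}(x). \tag{4}
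$$

Thus $p(a)F_a(x)\ge F_*(x)S_a(x)$. Using (3) twice,

$$
\begin{aligned}
P_2&=\int\sum_ap(a)F_a(x)\,\mathbb P(a\in O,\ Y_a>x)\,dx\\
&\ge\int F_*(x)\sum_a\mathbb P(a\in O,\ \theta_a>x,\ Y_a>x)\,dx\\
&\ge\int F_*(x)\,\mathbb P(\theta_O>x,\ N_x\ge2)\,dx .
\end{aligned}
$$

Also,

$$
P_1=\int\mathbb P(\theta_O\le x<\theta_*)\,dx\ge\int F_*(x)\,\mathbb P(\theta_O\le x,\ N_x\ge2)\,dx .
$$

Adding these two bounds completes the proof. ∎

The following lemma is the key inequality. It is the only place where the proof of Theorem 2 uses log-concavity.

**Lemma 4.** $\ \sum_a\mathbb E[u_a(Y_a)]\le708\,P$.

*Proof.* If $p(a)\ge1/4$, then $\mathbb E u_a(Y_a)\le4\omega_a$ by the definition of $\omega_a$.

Suppose that $p(a)<1/4$, and choose $y_a$ with $F_{-a}(y_a)=1/2$. By (4), $S_a(y)\le2p(a)<1/2$ for all $y\ge y_a$. For such $y$, Fact 1 gives $G_a(y)\le12p(a)D_a(y)$. Consequently,

$$
\int S_a\,\big(F_{-a}-\tfrac12\big)_+=\mathbb E\big[G_a(Y_a)\mathbf 1\{Y_a\ge y_a\}\big]\le12\,\omega_a . \tag{5}
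$$

The second part of Fact 1 and the monotonicity of $F_a$ give

$$
\mathbb E u_a(Y_a)\le6\int S_a(x)\,\mathbb E\big[F_a(Y_a)\mathbf 1\{Y_a\le x\}\big]dx\le6\int S_aF_* .
$$

Every $w\in[0,1]$ satisfies $w\le2(w-\frac12)_++2w(1-w)$. Taking $w=F_{-a}$ and multiplying by $F_a\le1$ yields

$$
F_*\le2\big(F_{-a}-\tfrac12\big)_++2F_*(1-F_{-a}).
$$

Together with (5), this gives

$$
\mathbb E u_a(Y_a)\le144\,\omega_a+12\int F_*(x)\,\mathbb P(\theta_a>x,\ Y_a>x)\,dx .
$$

This bound therefore holds for every arm. Summing over arms and using Lemma 3,

$$
\sum_a\mathbb E u_a(Y_a)\le288P+12J,\qquad J=\int F_*(x)\,\mathbb E\big[N_x\mathbf 1\{N_x\ge2\}\big]dx . \tag{6}
$$

It remains to show that $J\le35P$. Let $\lambda(x)=\mathbb E N_x$. The variable $N_x$ is a sum of independent indicators. Conditioning on the index of the second nonzero indicator gives the upper bound in

$$
\lambda(x)-1\le\mathbb E\big[N_x\mathbf 1\{N_x\ge2\}\big]\le(2+\lambda(x))\,\mathbb P(N_x\ge2), \tag{7}
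$$

and the lower bound is immediate. The function $\lambda$ is continuous and nonincreasing, with limits $K\ge2$ and $0$. Choose $x_0$ with $\lambda(x_0)=3/2$.

For $x\ge x_0$, (7) bounds the integrand of $J$ by $\frac72F_*(x)\mathbb P(N_x\ge2)$.

For $x<x_0$, (7) gives $\mathbb P(N_x\ge2)\ge(\lambda(x)-1)/(\lambda(x)+2)\ge1/7$. This range contributes nothing if $F_*(x_0)=0$, so assume otherwise. Then

$$
\lambda(x)=\tfrac32+\sum_a\big(F_a(x_0)-F_a(x)\big)\le\tfrac32+\sum_a\log\frac{F_a(x_0)}{F_a(x)}=\tfrac32+\log\frac{F_*(x_0)}{F_*(x)} .
$$

The product $F_*$ is log-concave, so Fact 2 yields

$$
\int_{-\infty}^{x_0}F_*\lambda\le\tfrac52\int_{-\infty}^{x_0}F_*\le\tfrac{35}2\int_{-\infty}^{x_0}F_*(x)\,\mathbb P(N_x\ge2)\,dx .
$$

Combining the two ranges with Lemma 3 gives $J\le35P$. Substituting in (6) proves the lemma. ∎

We now finish the proof of Theorem 2. Pointwise, $\bar p_t\le2p_t+2e_t$ and $p_t\le2\bar p_t+2e_t$. By (2), Lemma 4 and $0\le c_t\le\Delta_t$,

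$$
\begin{aligned}
\sum_a\bar p_t(a)\Delta_t(a)
&\le2\sum_a\mathbb E_t\kappa_a(Y_a)+2\sum_ae_t(a)\Delta_t(a)\\
&\le1416L\sum_ap_t(a)c_t(a)+2B_t(L)+2\sum_ae_t(a)\Delta_t(a)\\
&\le2832L\sum_a\bar p_t(a)c_t(a)+(2832L+2)\sum_ae_t(a)\Delta_t(a)+2B_t(L).
\end{aligned}
$$

Take expectations, sum over $t$ and apply Lemma 1. ∎

## 7 Completion of the proof of Theorem 1

It remains to bound $B_t(L)$. Fix $\ell\ge1$, and let $\varphi$ and $\Phi$ be the standard normal density and distribution function.

**Gaussian arms.** Let the posterior of an arm be $N(m,\tau^2)$, so that $\tau\le s$. Put $z=|y-m|/\tau$. Then $\kappa(y)=\tau\varphi(z)$ and

$$
u(y)=\tau\varphi(z)\int_0^\infty xe^{-zx-x^2/2}dx\ge\frac{\tau\varphi(z)}{2e(1+z)^2},
$$

where the inequality restricts the integral to $x\le1/(1+z)$. If $z\le\sqrt{2\ell}$, this gives $\kappa(y)\le32\ell\,u(y)$. Otherwise $\kappa(y)\le se^{-\ell}/2$. Hence $B_t(32\ell)\le Kse^{-\ell}/2$, and Theorem 2 yields

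$$
\mathrm{Regret}(T)\le C\ell\big(\mathrm{Regret}^*(T)+\mathrm{Err}(T)\big)+sKTe^{-\ell}.
$$

Taking $\ell=\log(KT/\delta)$ proves part (a).

**Beta–Bernoulli arms.** Let the posterior be $\mathrm{Beta}(\alpha,\beta)$, whose density $f$ is log-concave. Put $n=\alpha+\beta$ and $m=\alpha/n$. Differentiating $y^\alpha(1-y)^\beta$ shows that, for $0<y<1$,

$$
\kappa(y)=\frac{y(1-y)f(y)}n=\kappa(m)\exp\Big(-n\int_m^y\frac{x-m}{x(1-x)}dx\Big)\le\exp\Big(-\frac{n(y-m)^2}{2\max\{m,y\}}\Big). \tag{8}
$$

Set $L=8400\ell$. We bound the contribution of an arm $a$ to $B_t(L)$ in three cases.

*Case 1: $\min\{\alpha,\beta\}\ge36\ell$.* Both $\kappa$ and $u$ are preserved when the variable and the threshold are reflected about $1/2$. We may therefore assume $m\le1/2$. Let $w=\sqrt\alpha/n$, so that $nw^2=m$ and $3\sqrt\ell\,w\le m/2$.

If $|y-m|\ge2\sqrt\ell\,w$, then $\kappa(y)\le e^{-\ell}$. Indeed, (8) gives this at the two endpoints, and $\kappa$ decreases away from $m$.

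Otherwise, every $x$ with $|x-y|\le w$ satisfies $|x-m|\le3\sqrt\ell\,w$ and $x(1-x)\ge m/8$. Thus

$$
|(\log f)'(x)|=\frac{|n(m-x)+2x-1|}{x(1-x)}\le\Lambda:=\frac{32\sqrt\ell}{w}.
$$

So $f\ge f(y)/e$ within distance $1/\Lambda$ of $y$, and $u(y)\ge f(y)/(2e\Lambda^2)$. Since $\kappa(y)\le\frac32w^2f(y)$, we get $\kappa(y)\le Lu(y)$. The arm therefore contributes at most $e^{-\ell}$.

In the other two cases we bound the contribution by

$$
\mathbb E_t\kappa_a(Y_a)=\mathbb E_t[(\theta_a-m)\mathbf 1\{A_*=a\}].
$$

*Case 2: $\beta<36\ell$.* The contribution is at most

$$
p_t(a)(1-m)\le2\bar p_t(a)(1-m)+2e_t(a).
$$

The quantity $\bar p_t(a)(1-m)$ is the conditional probability that $\beta$ increases by one at this timestep. Its expected sum over the timesteps in this case is at most $36\ell$.

*Case 3: $\alpha<36\ell\le\beta$.* Let $y=\min\{1,72\ell/n\}$. If $y=1$, then $G(y)=0$. Otherwise $y\ge2m$, and (8) gives $G(y)\le\kappa(y)\le e^{-ny/8}\le e^{-\ell}$. Since $\theta_a\le y+(\theta_a-y)_+$, the contribution is at most

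$$
p_t(a)y+e^{-\ell}\le\frac{144\ell}{\alpha}\,\bar p_t(a)m+2e_t(a)+e^{-\ell}.
$$

The quantity $\bar p_t(a)m$ is the conditional probability that $\alpha$ increases by one. The expected sum of $\bar p_t(a)m/\alpha$ over the timesteps in this case is therefore at most the harmonic sum $\sum_{j\le36\ell}1/j\le1+\log(36\ell)$.

Altogether,

$$
\sum_{t<T}\mathbb E B_t(L)\le KTe^{-\ell}+2\sum_{t<T}\mathbb E\big[\mathbf d_{\rm H}^2(\bar p_t\|p_t)\big]+CK\ell\log(2\ell).
$$

Since $\Delta_t\le1$, Theorem 2 with $\ell=\log(2KT)$ proves part (b). ∎

**Proof of Corollary 1.** Lemma 5 of Qin et al. (2022) states that, under ES in a linear-Gaussian bandit with $K$ actions,

$$
\mathbb E[\mathbf d_{\rm KL}(\bar p_t\|p_t)]\le \frac{K\log(6(t+1)M)}{M}.
$$

Also $\mathbf d_{\rm H}^2\le\min\{2,\mathbf d_{\rm KL}\}$. Let $Q=\theta_*-\min_a\theta_a$. By the definition of $\rho$,

$$
\mathbb E(Q-\rho)_+\le4sK\varphi\big(\sqrt{2\log(KM)}\big)\le2s/M .
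$$

Since $\Delta_t(a)\le\rho+\mathbb E_t(Q-\rho)_+$,

$$
\mathrm{Err}(T)\le\frac{\rho KT\log(6TM)+4sT}{M}\le\frac{2\rho KT\log(6TM)}M .
$$

Apply Theorem 1(a) with $\delta=1/(KT)$. ∎

**Extra observations.** Suppose that before each timestep the agent receives a bounded number of free rewards, from arms chosen as a function of the history. Such data cannot increase $V_n$ in expectation, because a policy may ignore them. The sum in Lemma 1 is then at most $\mathrm{Regret}^*(T)$, and the rest of the proof is unchanged. So with independent Gaussian arms, free data can increase the regret of TS by at most a factor $C\log(KT)$, plus $s/(KT)$. In Proposition 2, one extra observation increases it by a factor $T^{1/3-o(1)}$.

## 8 Concluding remarks

For independent Gaussian arms, probability matching loses only a logarithmic factor relative to optimal planning, uniformly over priors and horizons. The guarantee extends to approximate samplers because the optimal remaining regret is a valid potential on the histories of every algorithm. This is what the comparison with hypothetical TS actions lacked.

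Theorem 2 applies to any other model with independent arms and log-concave posteriors once $\kappa$ and $u$ have been compared in one dimension. Correlated priors need a new idea. Proposition 2 rules out a general extension, and we do not know whether one holds for well-conditioned or hierarchical priors.

# Appendices

## A Proof of Proposition 1

(i) Choose $z>0$ with $(K-1)\varphi(z)=T^{-1/2}$. For large $KT$, we have $z\ge2$ and $z^2\ge\frac12\log(KT)$. Give arm 1 the prior $N(0,s_1^2)$ and every other arm the prior $N(-z,1)$.

Let $s_1\to0$ and let all noise variances tend to infinity. Over the first $T$ timesteps, the posterior parameters then converge in probability to the limiting prior parameters. Under that prior,

$$
\mathbb P(Y_2=0)\ge1-(K-2)\varphi(z)/z\ge\tfrac12 .
$$

By (2) and Fatou's lemma, the lower limit of the regret of TS is at least

$$
T(K-1)\varphi(z)\,\mathbb P(Y_2=0)\ge\sqrt T/2 .
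$$

Let $Z$ be standard normal. The regret of always pulling arm 1 tends to a limit of at most

$$
T(K-1)\,\mathbb E(Z-z)_+\le T(K-1)\varphi(z)/z^2=\sqrt T/z^2 .
$$

Parameters close enough to the limit give the claim.

(ii) The posterior of an arm with $j$ successes is stochastically dominated by the maximum of $j+1$ independent uniform variables. So at timestep $t<K/2$, TS selects an unpulled arm with probability at least $(K-t)/(K+t)\ge1/3$. At least two arms are unpulled, so each has $\Delta_t(a)\ge\frac23-\frac12=\frac16$. The regret is therefore at least $T/18=K/36$.

For an unlimited supply of arms with uniform priors, Berry et al. (1997) give a policy with $O(\sqrt T)$ expected failures in $T$ pulls. It uses at most $T$ arms, and expected failures bound the regret from above. ∎

## B Proof of Proposition 2

Let $b=T^{1/6}$, $k=10\sqrt{\log T}$ and $\varepsilon=1/(k\sqrt T)$, with $T$ large enough that $k<b$. The coefficient vector is $(v,1)$ with $v\sim N(0,1)$, so its second coordinate is a known intercept. The actions are

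$$
a_0=(0,0),\qquad a_1=(b,0),\qquad a_2=(-\varepsilon,-\varepsilon),\qquad a_3=(k,0).
$$

The optimal action is $a_2$ for $v<-1$, $a_0$ for $-1<v<0$, and $a_1$ for $v>0$. TS never selects $a_3$.

Let the posterior of $v$ be $N(m_t,\tau_t^2)$, with density $f_t$. As in (2), the regret of a TS step is the posterior covariance of $v$ with the first coordinate of $A_*$. It equals

$$
\varepsilon\tau_t^2f_t(-1)+b\,\tau_t^2f_t(0). \tag{9}
$$

By Bayes' rule, every nonnegative function $g$ of $H_t$ satisfies

$$
\mathbb E[g\,f_t(x)]=\varphi(x)\,\mathbb E[g\mid v=x]. \tag{10}
$$

Let $\gamma_i$ be the first coordinate of $A_i$, and let $W_i$ be the noise in its reward. Then

$$
\tau_t^{-2}=1+\sum_{i<t}\gamma_i^2,\qquad m_t=(1-\tau_t^2)v+\tau_t^2\sum_{i<t}\gamma_iW_i .
$$

Let $E$ be the event that the first $T$ partial sums of the noise in the stack of $a_2$ are all at most $1/\varepsilon$ in absolute value. This event is independent of $v$. The Gaussian maximal inequality gives $\mathbb P(E^c)\le2e^{-k^2/2}\le T^{-2}$.

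**Regret of TS.** Condition on $v=0$ or $v=-1$. On $E$, until $a_1$ is first pulled, we have $\tau_t^2\in[1/2,1]$ and $m_t\ge-2$. So $a_1$ is selected with probability at least $\Phi(-2\sqrt2)$ at each of these timesteps. The expected number of timesteps up to and including its first pull, capped at $T$, is therefore at most $C$. By (9) and (10), these timesteps contribute at most $Cb$ to the regret.

Afterwards $\tau_t\le1/b$, so the first term of (9) contributes at most $\varepsilon T/b^2\le T^{1/6}$.

The second term equals $b\tau_t\varphi(z_t)$, where $z_t=m_t/\tau_t$. Timesteps with $|z_t|>k$ contribute at most $T\varphi(k)\le1$. If $|z_t|\le k$, then

$$
\varphi(z_t)\le Ck\,\Phi(z_t)=Ck\,\mathbb P_t(A_t=a_1).
$$

After $n$ pulls of $a_1$ we have $b\tau_t\le n^{-1/2}$. The remaining contribution is thus at most $Ck\sum_{n=1}^Tn^{-1/2}\mathbb P(E_n)$, where $E_n$ is the event that pull number $n+1$ of $a_1$ occurs at a timestep with $|z_t|\le k$.

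At such a timestep, the posterior probability that $|v|\le(k+1)/(b\sqrt n)$ is at least $1/2$. Hence $\mathbb P(E_n)\le2(k+1)/(b\sqrt n)$, and the contribution is at most $Ck^2(\log T)/b$. In total, $\mathrm{Regret}^{\rm TS}(T)\le CT^{1/6}$.

**Regret after one deviation.** Let the algorithm pull $a_3$ at timestep $0$ and follow TS afterwards. Then $\mathrm{Err}(T)\le2\max_a\Delta_0(a)\le Cb$.

Condition on $v=-1$. As long as $a_1$ has not been pulled, $1+k^2\le\tau_t^{-2}\le2+k^2$ for $t\ge1$. On $E\cap\{W_0\le k/4\}$ we then also have

$$
m_t\le-1+\frac{2+k^2/4}{k^2}\le-\frac12 .
$$

So $a_1$ is selected with probability at most $\Phi(-k/2)\le T^{-2}$ per timestep. For large $T$, it is never pulled with conditional probability at least $1/2$. By (9) and (10),

$$
\mathrm{Regret}(T)\ge\frac{\varepsilon\,\varphi(1)\,(T-1)}{2(2+k^2)}\ge\frac{\sqrt T}{C\log^{3/2}T}.\qquad∎
$$
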